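# The Cost of Near-Degeneracy in Newton-Type Methods for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give upper and lower bounds on the number of evaluations that a deterministic method needs to solve a smooth, strongly monotone variational inequality with $P$ convex constraints and a bounded multiplier. No rank condition or strict complementarity is assumed, and the number of variables is unrestricted. An evaluation supplies the functions, the constraint gradients, and one Lagrangian Jacobian; other computation is not counted. For $k$ between a constant and $P/2$, the best error that can be guaranteed after $k$ evaluations is $(2+k/\log P)^{-\Theta(k)}$. For small $\epsilon$, the number of evaluations needed to reach error $\epsilon$ is $\log_2\log_2(1/\epsilon)$ plus a delay whose order lies between $P$ and $P\log P$. Hence the quadratic rate survives arbitrary near-degeneracy, but no such method can guarantee that it sets in before order $P$ evaluations.

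## 1 Introduction

The subject of this paper is the variational inequality

$$\text{find } z\in\mathcal C \text{ with } (z'-z)^T\Phi(z)\ge 0 \text{ for all } z'\in\mathcal C,\qquad \mathcal C=\{z\in\mathbb R^N \mid g(z)\le 0\}, \tag{1}$$

where $\Phi$ is strongly monotone and $g_1,\dots,g_P$ are convex. Its Karush-Kuhn-Tucker conditions are

$$f(z,\lambda)=0,\qquad y=-g(z)\ge0,\qquad \lambda\ge 0,\qquad \lambda^Ty=0, \tag{2}$$

where

$$f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda .$$

Interior-point, sequential quadratic programming (SQP), and augmented Lagrangian methods typically obtain their information in the same way. In each iteration they evaluate $\Phi$, $g$, and $Dg$, together with the matrix $D_zf(z,\lambda)$ for one estimate $\lambda$ of the multiplier.

Ralph and Wright [17] showed that a method of this kind can converge superlinearly when the multiplier is not unique. They assumed a constant rank condition, which they later removed [18]. Related results hold for stabilized SQP; see Wright [21, 22], Hager [9], and Fernández and Solodov [7]. Izmailov and Solodov [11] regularize the problem by a singular value decomposition, and Anitescu [1] uses quadratic models of the constraints. Lee and Wright [13] treat degenerate solutions under an error bound.

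These theorems are asymptotic. The neighborhood in which they apply depends on such quantities as the smallest positive slack, the smallest positive singular value of the active constraint Jacobian, or an error-bound constant. It can therefore collapse when a problem is *nearly* degenerate. Yet near-degeneracy in large problems is part of the motivation given in [17]. Recent nonasymptotic results do not fill this gap. The bounds of Díaz et al. [6] involve regularity moduli of the instance, and the bound of Hamad and Hinder [10], for general smooth convex programs, is a power of $1/\epsilon$.

We ask what rate can be guaranteed *uniformly*, with no condition number of the constraints in the bound. The table gives our answer for deterministic methods, under the smoothness and boundedness assumptions of Section 2. The constants $c$ and $C$ depend only on the smoothness bound.

| Number $k$ of evaluations | Best guaranteed error |
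|---|---|
| $C\le k<P/2$ | $(2+k/\log P)^{-\Theta(k)}$ |
| $k\ge CP\log P$ | $2^{-2^{k-D}}$, with $cP-C\le D\le CP\log P$ |

There are thus three phases. Convergence is linear for about $\log P$ evaluations. It is then superlinear, but only at a factorial rate, until about $P$ evaluations have been made. After a delay of at most order $P\log P$, the number of correct digits doubles with each evaluation. The lower bound holds even for problems that satisfy every assumption of [17].

Two limitations should be stated at once. First, a factor $\log P$ separates our two bounds on the delay. Second, the method that attains the delay $O(P\log P)$ performs an amount of computation exponential in $P$ between evaluations. A simpler variant, which needs only monotone subproblems, convex programs, and linear algebra, has delay $O(P^2)$.

The proofs borrow several ideas. Our safe step belongs to Pshenichnyi's linearization method [16], and the reuse of old Hessians goes back to Shamanskii [19]. The counting of scales is in the spirit of Vavasis and Ye [20], although their bound for linear programming contains a matrix condition number. Jiang, Jin, and Mokhtari [12] obtained factorial rates by learning a Hessian online, whereas we learn a multiplier. We also use the weighted majority algorithm [14] and the centroid rule for nested convex sets [2]. The lower bound uses a resisting oracle, as in Nemirovsky and Yudin [15]. Its closest predecessors are the doubly logarithmic bound of Arjevani, Shamir, and Shiff [4] and the finite-sum bound of Arjevani and Shamir [3].

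Section 2 states the assumptions and results. Section 3 describes the two kinds of step that we use, and Section 4 proves the bounds that matter at moderate accuracy. Section 5, which is the most technical, bounds the delay. Section 6 proves the lower bound.

### Notation and Terminology

Logarithms are to base 2 unless written $\ln$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, $\mathbb B$ is the closed unit ball, and $e=(1,\dots,1)^T$. The orthogonal projection onto a subspace $Y$ is $\Pi_Y$. For $B\subset\{1,\dots,P\}$, we regard $\mathbb R^B$ as a coordinate subspace of $\mathbb R^P$. We put

$$\Delta=\{\lambda\in\mathbb R^P\mid \lambda\ge0,\ \|\lambda\|_1\le 1\}.$$

The positive constants $c, C, C_1,\dots$, and those implicit in $O(\cdot)$, depend only on the number $K$ in Assumption 2. The values of $c$ and $C$ may change between occurrences. Throughout, $P\ge2$, $0<\epsilon\le\frac12$, and

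$$L=\log(1/\epsilon),\qquad \varphi=\frac{L}{\log(2+L/\log P)} .$$

## 2 Assumptions and Main Results

Fix $K\ge7$. Our problem class consists of all instances of (1), in all dimensions $N$, that satisfy three assumptions.

**Assumption 1** *Each $g_i$ is convex and $C^2$. The map $\Phi$ is $C^1$, and $(z-z')^T(\Phi(z)-\Phi(z'))\ge\|z-z'\|^2$ for all $z,z'$.*

**Assumption 2** *The functions $D\Phi$ and $D^2g_i$ are bounded in norm by $K$ and are $K$-Lipschitz on $\mathbb R^N$. Also, $\|Dg_i(0)\|\le K$.*

**Assumption 3** *The system (2) has a solution $(z^*,\lambda^*,y^*)$ with $\|z^*\|\le1$ and $\lambda^*\in\Delta$.*

The vector $z^*$ is unique, and we fix one such $\lambda^*$. The unit constants can be arranged by scaling. In particular, a Slater point $\bar z$ with $g(\bar z)\le-\gamma e$ gives $\|\lambda^*\|_1\le\Phi(z^*)^T(\bar z-z^*)/\gamma$.

Strong monotonicity is more than is assumed in [17]. Some uniform second-order condition is needed, since without one even unconstrained convex minimization has lower bounds that are powers of $1/\epsilon$ [4]. On the other hand, we assume nothing about the ranks or singular values of $Dg$, or about the size of $\lambda^*+y^*$ from below.

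An *evaluation* at $(z,\lambda)\in\mathbb R^N\times\mathbb R^P$ returns

$$\Phi(z),\qquad g(z),\qquad Dg(z),\qquad D_zf(z,\lambda).$$

A *method* knows $N$, $P$, $K$, and $\epsilon$. It chooses each evaluation point, and finally its output $\hat z$, as a function of the earlier answers. Let $M(P,\epsilon)$ be the least number of evaluations with which some method guarantees $\|\hat z-z^*\|\le\epsilon$ on the whole class.

**Theorem 1** *For the class defined by Assumptions 1, 2, and 3,*

*(i) $M(P,\epsilon)\le C\varphi$;*

*(ii) $M(P,\epsilon)\le CP\,(1+\log L/\log P)$;*

*(iii) $M(P,\epsilon)\le \log L+CP\log P$.*

**Theorem 2** *Let $m$ and $n$ be integers with $0\le m<P/2$ and $n\ge m$. For every method that makes at most $n$ evaluations, the class contains a problem with $N=2n+2$ on which*

$$\log\frac1{\|\hat z-z^*\|}\le 2^{\,n-m}\bigl(5+Cm\log(2+m/\log P)\bigr). \tag{3}$$

*This problem has a Slater point, has a multiplier $\lambda^*\ge e/(2P)$, and satisfies the constant rank constraint qualification. When $n=m$, it is a convex quadratically constrained quadratic program. Moreover,*

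$$M(P,\epsilon)\ge\log L+c\min\{P,\varphi\}-C. \tag{4}$$

**Corollary 1** *For the same class, the following statements hold.*

*(a) For $C\le k<P/2$, the least error that can be guaranteed with $k$ evaluations lies between $(2+k/\log P)^{-Ck}$ and $(2+k/\log P)^{-ck}$.*

*(b) If $L\le P^a$ and $\min\{P,\varphi\}\ge C$, then*

$$c\min\{P,\varphi\}\le M(P,\epsilon)\le C(1+a)\min\{P,\varphi\}.$$

*(c) If $L\ge P\log P$, then $cP-C\le M(P,\epsilon)-\log L\le CP\log P$.*

*Proof.* The lower bound in (a) is (3) with $n=m=k$. For the upper bound, take $L=ck\log(2+k/\log P)$ with $c<1$. Then $\varphi\le c(1+\log(1/c))k$, so Theorem 1(i) applies when $c$ is small. Part (b) combines (4) with Theorem 1(i) and (ii). In (c) we have $\varphi\ge P/2$, so (4) and Theorem 1(iii) give the claim. ∎

## 3 Safe Steps and Fast Steps

Assumptions 1, 2, and 3 are in force throughout Sections 3, 4, and 5. We say that a point $z$ *has bound* $r$ if the method knows that $\|z-z^*\|\le r$. The origin has bound 1.

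Both kinds of step come from one subproblem. Given $z$, a matrix $H_0$, and symmetric matrices $H_1,\dots,H_P$, define

$$H(\lambda)=H_0+\sum_i\lambda_iH_i,\qquad F(s,\lambda)=f(z,\lambda)+H(\lambda)s,$$

$$q_i(s)=g_i(z)+Dg_i(z)s+\tfrac12s^TH_is .$$

Let $\mathcal T\subset\mathbb R^P$ be nonempty, compact, and convex. Suppose that $s^TH(\lambda)s\ge\frac12\|s\|^2$ for all $s$ and all $\lambda\in\mathcal T$. The subproblem is to find $s$ and $\nu\in\mathcal T$ such that

$$F(s,\nu)=0,\qquad (\nu-\lambda)^Tq(s)\ge0\quad\text{for all }\lambda\in\mathcal T. \tag{5}$$

Eliminating $s$ leaves a variational inequality for a continuous map on $\mathcal T$, so a solution exists. The subproblem is monotone, because direct expansion gives

$$(s-a)^T\bigl(F(s,\nu)-F(a,\lambda)\bigr)-(\nu-\lambda)^T\bigl(q(s)-q(a)\bigr)=(s-a)^TH\bigl(\tfrac{\lambda+\nu}2\bigr)(s-a). \tag{6}$$

A *safe step* is the step $z\mapsto z+s$ obtained with $H_0=2K^2I$, $H_i=0$ for $i\ge1$, and $\mathcal T=\Delta$. Its length gives a two-sided estimate of the error.

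**Lemma 1** *The safe step satisfies*

$$\|z+s-z^*\|^2\le\Bigl(1-\frac1{2K^2}\Bigr)\|z-z^*\|^2.$$

*The number $\hat r(z)=4K^2\|s\|$ satisfies $\|z-z^*\|\le\hat r(z)\le8K^2\|z-z^*\|$.*

*Proof.* Put $a=z^*-z$. Here $q$ is the linearization of $g$, so convexity gives $\nu^Tq(a)\le\nu^Tg(z^*)\le0$. By (5), Assumption 2, convexity, and (2),

$$\nu^Tq(s)\ge(\lambda^*)^Tq(s)\ge(\lambda^*)^Tg(z+s)-\tfrac K2\|s\|^2\ge-\Phi(z^*)^T(s-a)-\tfrac K2\|s\|^2 .$$

Multiplying $F(s,\nu)=0$ by $s-a$, we obtain

$$\begin{aligned}
2K^2s^T(s-a)&=-\Phi(z)^T(s-a)-\nu^T(q(s)-q(a))\\
&\le(\Phi(z^*)-\Phi(z))^T(s-a)+\tfrac K2\|s\|^2\\
&\le K\|a\|\|s\|-\|a\|^2+\tfrac K2\|s\|^2\\
&\le K^2\|s\|^2-\tfrac12\|a\|^2 .
\end{aligned}$$

The first claim follows from $2s^T(s-a)=\|s\|^2+\|s-a\|^2-\|a\|^2$. It implies $\|a\|/(4K^2)\le\|s\|\le2\|a\|$, which is the second claim. ∎

Thus $O(1+\log(1/\theta))$ safe steps multiply a bound by any given $\theta<1$.

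We measure the quality of a multiplier $\lambda\in\Delta$ by

$$\Gamma(\lambda)=\|f(z^*,\lambda)\|^2+\lambda^Ty^* .$$

Near-degeneracy allows $\Gamma(\lambda)$ to be tiny while $\lambda$ is far from every exact multiplier. The next lemma shows that we can at least compute a set on which $\Gamma$ is small.

**Lemma 2** *If $z$ has bound $r$, then one evaluation at $z$ determines a compact convex set $\Lambda(z,r)\subset\Delta$ that contains $\lambda^*$. Its elements satisfy $\|f(z,\lambda)\|\le2Kr$ and $\Gamma(\lambda)\le26K^2r^2$.*

*Proof.* For $\lambda\in\Delta$, the map $f(\cdot,\lambda)$ is $2K$-Lipschitz. Hence the set

$$\Lambda_0=\{\lambda\in\Delta\mid\|f(z,\lambda)\|\le2Kr\}$$

contains $\lambda^*$, and $\|f(z^*,\lambda)\|\le4Kr$ on $\Lambda_0$. For $\lambda,\lambda'\in\Lambda_0$ we have $\|Dg(z)^T(\lambda-\lambda')\|\le4Kr$. Expanding $g(z^*)$ about $z$ therefore gives

$$|(\lambda-\lambda')^T(g(z)+y^*)|\le5Kr^2 . \tag{7}$$

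Let $\Lambda(z,r)$ consist of those $\lambda\in\Lambda_0$ for which $\lambda^Tg(z)$ is within $5Kr^2$ of its maximum over $\Lambda_0$. Since $(\lambda^*)^Ty^*=0$, inequality (7) shows that $\lambda^*\in\Lambda(z,r)$. It also shows that $\lambda^Ty^*\le10Kr^2$ on this set. ∎

A *fast step* is a solution of (5) in which $H(\lambda)$ approximates the true Jacobian for all $\lambda\in\mathcal T$. Restricting the multiplier to $\mathcal T$ has the same purpose as the proximal term in stabilized SQP [21].

**Lemma 3** *Let $z$ have bound $r$, where $r\le\delta\le3K$. Suppose that $\|\lambda\|_1\le2$ and $\|H(\lambda)-D_zf(z^*,\lambda)\|\le\delta$ for all $\lambda\in\mathcal T$. Then a solution of (5) satisfies, for every $\lambda\in\mathcal T$,*

$$\|z+s-z^*\|^2\le C\Bigl(\|f(z^*,\lambda)\|^2+\max_{\nu'\in\mathcal T}(\lambda-\nu')^Ty^*+\delta r^2\Bigr).$$

*If $\mathcal T\subset\Delta$, the right-hand side is at most $C(\Gamma(\lambda)+\delta r^2)$.*

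*Proof.* Put $a=z^*-z$. From (5) and (6),

$$\tfrac12\|s-a\|^2\le\|s-a\|\,\|F(a,\lambda)\|+(\nu-\lambda)^Tq(a).$$

Taylor's theorem gives $F(a,\lambda)=f(z^*,\lambda)+O(\delta r)$. The matrix $H(\nu)-H(\lambda)$ is within $2\delta$ of $\sum_i(\nu_i-\lambda_i)D^2g_i(z^*)$. Hence Taylor's theorem also gives

$$(\nu-\lambda)^Tq(a)=(\nu-\lambda)^Tg(z^*)+O(\delta r^2)=(\lambda-\nu)^Ty^*+O(\delta r^2).$$

The result follows from $\|s-a\|\|F\|\le\frac14\|s-a\|^2+\|F\|^2$. ∎

## 4 Convergence at Moderate Accuracy

### 4.1 Learning a Multiplier

The first method trusts an estimate $p$ of the multiplier until a fast step fails. A failure shows that all good multipliers are far from $p$. A projection then brings $p$ closer to $\lambda^*$ in relative entropy.

Identify each element of $\Delta$ with a probability vector by appending one coordinate, and let $\mathrm{KL}$ denote relative entropy. Suppose that $\Lambda\ni\lambda^*$ is compact and convex, that $\mathrm{KL}(\lambda^*\|p)$ is finite, and that $p^+$ minimizes $\mathrm{KL}(\cdot\|p)$ over $\Lambda$. The projection inequality of Csiszár [5] and Pinsker's inequality give

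$$\mathrm{KL}(\lambda^*\|p)-\mathrm{KL}(\lambda^*\|p^+)\ge\mathrm{KL}(p^+\|p)\ge\tfrac12\|p^+-p\|_1^2. \tag{8}$$

*Proof.* (Theorem 1(i)) If $L\le\log P$, then $O(L)=O(\varphi)$ safe steps suffice. Otherwise put $x=2+L/\log P$ and $\theta=x^{-1/8}$. Use safe steps to obtain a point $z$ with bound $r=\theta^2$, and let $p$ be uniform. Repeat the following iteration until $r\le\epsilon$.

1. Compute $z'=z+s$ from (5), with $H_0=D_zf(z,p)$, $H_i=0$ for $i\ge1$, and
$$\mathcal T=\{\lambda\in\Delta\mid\|\lambda-p\|_1\le\theta^2\}.$$
2. If $\hat r(z')\le C_1\theta r$, take safe steps from $z'$ to obtain $z^+$ with bound $\theta r$.
3. Otherwise, take safe steps from $z$ to obtain $z^+$ with bound $\theta r$. Replace $p$ by the minimizer of $\mathrm{KL}(\cdot\|p)$ over $\Lambda(z^+,\theta r)$.
4. Set $z\leftarrow z^+$ and $r\leftarrow\theta r$.

Lemma 3 applies to step 1 with $\delta=3K\theta^2$. By that lemma and Lemma 1, we can fix $C_1$ so that the test is passed whenever $\mathcal T$ contains a point with $\Gamma\le26K^2\theta^2r^2$.

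When the test fails, Lemma 2 therefore shows that $\Lambda(z^+,\theta r)$ is disjoint from $\mathcal T$. By (8), the quantity $\mathrm{KL}(\lambda^*\|p)$ then falls by at least $\theta^4/2$. Its initial value is at most $\ln(P+1)$, so there are $O(\sqrt x\log P)$ failures.

There are at most $8\varphi+1$ iterations. Each costs $O(1)$ evaluations, except that a failure costs $O(\log x)$, as does the initialization. Since $\log P\le3L/x$, the total is

$$O\bigl(\varphi+L\log x/\sqrt x\bigr)=O(\varphi).\qquad ∎$$

### 4.2 Evaluating All the Hessians

*Proof.* (Theorem 1(ii)) Let $z^0$ have bound $r_0\le1$. With $P+1$ evaluations we obtain $H_0=D\Phi(z^0)$ and $H_i=D^2g_i(z^0)$ for all $i$. Keep these matrices fixed, and take $\mathcal T=\Delta$.

Apply Lemma 3 with $\delta=2Kr_0$ and $\lambda=\lambda^*$. It shows that a fast step turns a bound $r\le r_0$ into $Cr_0^{1/2}r$. This is at most $r_0^{1/4}r$ when $r_0$ is below a suitable constant. A cycle of $4P$ such steps thus turns $r_0$ into $r_0^{P+1}$, at a total cost of $5P+1$ evaluations. After $O(1)$ initial safe steps, $\lceil\log L/\log(P+1)\rceil$ cycles suffice. ∎

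## 5 Proof of the Quadratic Convergence Result

We now prove Theorem 1(iii). A problem can be nearly degenerate at many different scales, but Subsection 5.1 shows that at most $2P$ scales matter. Between these scales the problem behaves as if it were exactly degenerate, and Newton's method converges quadratically on a reduced system (Subsection 5.2).

The hard part is to cross a scale. Evaluating all the Hessians would cost $O(P)$ per crossing. Subsection 5.3 reduces the average cost to $O(\log P)$, and Subsection 5.4 adds up the costs.

Put $Q=C_2P$. We take $C_2$ so large that $Q\ge104$ and that each quantity written below as $O(1)$ or $O(\sqrt P)$ is at most $Q/2$ wherever it is compared with $Q$. The constants in those quantities do not depend on $C_2$. All bounds $r$ in this section satisfy $r\le Q^{-32}$.

### 5.1 Scales of Degeneracy

Let $X$ be a matrix with $P$ columns, let $X_B$ consist of the columns indexed by $B$, and let $\tau>0$. We write $\mathcal N(X,B,\tau)\subset\mathbb R^B$ for the span of the eigenvectors of $X_B^TX_B$ whose eigenvalues are at most $\tau^2$. Its dimension is the largest dimension of a subspace of $\mathbb R^B$ on which $\|Xu\|\le\tau\|u\|$. Also,

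$$\operatorname{dist}(u,\mathcal N(X,B,\tau))\le\|Xu\|/\tau\qquad\text{for } u\in\mathbb R^B. \tag{9}$$

Let $A=Dg(z^*)^T$, so that $f(z^*,\lambda)=A(\lambda-\lambda^*)$. If $z$ has bound $\rho\le1$, then

$$\|Dg_i(z)\|\le3K,\qquad\|Dg(z)^T-A\|\le K\sqrt P\,\rho. \tag{10}$$

Define

$$B(\tau)=\{i\mid y_i^*\le\tau\},\qquad Z(\tau)=\mathcal N(A,B(\tau),\tau),\qquad\Psi(\tau)=|B(\tau)|+\dim Z(\tau).$$

Both terms of $\Psi$ are nondecreasing in $\tau$, and $0\le\Psi\le2P$. The jumps of $\Psi$ are the scales that matter.

The method cannot compute $\Psi$. From a point $z^0$ with bound $r$, it computes instead

$$\mathcal I=\{i\mid g_i(z^0)\ge-r^{1/2}\},\qquad Y=\mathcal N(Dg(z^0)^T,\mathcal I,r^{1/2}). \tag{11}$$

We compare these objects with

$$B^*=B(r^3),\qquad Z^*=Z(r^3),\qquad w=\Psi(r^{1/4})-\Psi(r^3). \tag{12}$$

**Lemma 4** *With the notation (11) and (12), the following statements hold.*

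*(a) We have $B^*\subset\mathcal I$, $|\mathcal I\setminus B^*|\le w$, and $\dim Y\le\dim Z^*+w$. The matrix $A_{B^*}$ has at most $w$ singular values in $(r^3,r^{1/4}]$.*

*(b) If $\zeta\in\mathbb R^{B^*}$ and $\|A\zeta\|\le r\|\zeta\|$, then $\operatorname{dist}(\zeta,Y)\le Qr^{1/2}\|\zeta\|\le\frac12\|\zeta\|$.*

*(c) If $p,p'\in\Lambda(z^0,r)$, then $\sum_{i\notin\mathcal I}p_i=O(r^{3/2})$ and $\operatorname{dist}(p-p',Y)=O(r^{1/2})$.*

*Proof.* Since $|g_i(z^0)+y_i^*|\le3Kr$, we have

$$B(r^{1/2}/2)\subset\mathcal I\subset B(r^{1/4}).$$

By (10), $\|Au\|\le r^{1/4}\|u\|$ on $Y$. Thus both $Y$ and $\mathcal N(A,B^*,r^{1/4})$ have dimension at most $\dim Z(r^{1/4})$. Part (a) follows. Part (b) follows from (9) and (10).

The first claim in (c) holds because $p^Ty^*=O(r^2)$, while $y_i^*>r^{1/2}/2$ for $i\notin\mathcal I$. Let $u$ be the restriction of $p-p'$ to $\mathcal I$. The first claim and Lemma 2 give $\|Dg(z^0)^Tu\|=O(r)$, and (9) completes the proof. ∎

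### 5.2 Newton's Method Between Scales

Choose $p\in\Lambda(z^0,r)$, and obtain $\tilde p$ by setting its components outside $\mathcal I$ to zero. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of $Y$ in $\mathbb R^{\mathcal I}$. Following the idea of [11], we apply Newton's method to the reduced system

$$G(z,\alpha)=\begin{bmatrix}f(z,\tilde p+V\alpha)\\ V^Tg(z)\end{bmatrix}=0, \tag{13}$$

starting from $(z^0,0)$. Denote the iterates by $(z^j,\alpha^j)$. One evaluation at $(z^j,\tilde p+V\alpha^j)$ yields both $\hat r(z^j)$ and the next iterate.

**Lemma 5** *Let $j\ge1$. If $\Psi(r^{1/16})=\Psi(r^{3\cdot2^j})$, then the first $j$ Newton steps are defined and*

$$\hat r(z^j)\le r^{2^{j-1}}. \tag{14}$$

*Proof.* Put $\tau=r^{3\cdot2^j}$. The sets $B(t)$ and $Z(t)$ are constant for $\tau\le t\le r^{1/16}$, so $w=0$. By Lemma 4, $\mathcal I=B^*$ and $\Pi_Y$ maps $Z^*$ bijectively onto $Y$. Hence $\mathbb R^{\mathcal I}=\operatorname{ran}V\oplus Z^*$.

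Lemma 4(b) also shows that $\|\Pi_{Z^*}v\|\le\frac12\|v\|$ for $v\in\operatorname{ran}V$. By (9),

$$\|AV\alpha\|\ge\tfrac12r^{1/16}\|\alpha\|. \tag{15}$$

Write $\lambda^*-\tilde p=V\alpha^*+\zeta$ with $\zeta\in Z^*$. Applying $\Pi_Y$ shows that $\|\zeta\|\le4$, so $\|A\zeta\|\le4\tau$. By Lemmas 2 and 4(c),

$$AV\alpha^*=-f(z^*,\tilde p)-A\zeta=O(r).$$

Thus $\|\alpha^*\|=O(r^{15/16})$. The point $x^*=(z^*,\alpha^*)$ is within $r^{3/4}$ of the starting point, and $\|G(x^*)\|=O(\sqrt P)\,\tau$.

The Jacobian at this point is

$$DG(x^*)=\begin{bmatrix}H&AV\\(AV)^T&0\end{bmatrix},\qquad H=D_zf(z^*,\tilde p+V\alpha^*).$$

Because $\|V\alpha^*\|_1\le1/(2K)$, we have $s^THs\ge\frac12\|s\|^2$ and $\|H\|\le3K$. A system with this matrix can be solved first for the component of $s$ in $\operatorname{ran}(AV)$, then for the orthogonal component, and then for $\alpha$. Two uses of (15) give $\|DG(x^*)^{-1}\|=O(r^{-1/8})$.

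On the ball of radius $r^{3/4}$ about $x^*$, the Lipschitz constant of $DG$ is $O(\sqrt P)$. Hence $DG$ is invertible on that ball, with the same order of bound. The distances $E_i$ from the iterates to $x^*$ therefore satisfy

$$E_{i+1}\le O(\sqrt P)\,r^{-1/8}(E_i^2+\tau)\le\tfrac12r^{-1/4}(E_i^2+\tau)$$

as long as $E_i\le r^{3/4}$. Induction gives $E_i\le r^{1/4+2^{i-1}}$ for $0\le i\le j$. Lemma 1 now yields (14). ∎

### 5.3 Crossing a Scale

We describe a procedure, called an *epoch*, that turns a bound $r$ into $r^{9/8}$. By Lemma 4(c), the multiplier estimates move essentially within $Y$. Motion within $Z^*$ has a negligible effect on $f(z^*,\cdot)$. It can be omitted, provided that we relax the sign conditions on the multipliers in $B^*$. Only about $w$ directions then remain in which Hessians are needed.

There are two obstacles. The estimates must not move far, because we need $H(\lambda)$ to remain positive definite. Also, $B^*$ and $Z^*$ are unknown. We deal with the first obstacle by centering and with the second by a weighted vote.

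For the centering, we maintain throughout the entire run a compact convex set $\Lambda\ni\lambda^*$ and a center $\bar p$. Initially $\Lambda=\Delta$, and $\bar p$ is the centroid of $\Lambda+Q^{-4}\mathbb B$.

> **update**$(z,\rho)$:
> set $\Lambda\leftarrow\Lambda\cap\Lambda(z,\rho)$;
> if $\bar p\notin\Lambda+Q^{-4}\mathbb B$, *recenter* by moving $\bar p$ to the centroid of $\Lambda+Q^{-4}\mathbb B$;
> choose $p\in\Lambda$ with $\|p-\bar p\|\le Q^{-4}$.

**Lemma 6** *There are $O(P\log P)$ recenterings in the entire run.*

*Proof.* By Grünbaum's theorem [8], every closed half-space that contains the centroid of a convex body contains at least a third of its volume. Hence, between consecutive choices of $\bar p$, the volume of $\Lambda+Q^{-4}\mathbb B$ is multiplied by at most $2/3$. This volume always lies between those of $Q^{-4}\mathbb B$ and $2\mathbb B$. ∎

Within an epoch that starts at $z^0$, we maintain a point $z$ with bound $\rho\in[r^{9/8},r]$. We also maintain a subspace $W\subset Y$ such that $\sum_id_iD^2g_i(z^0)$ is known for every $d\in W$. Adding a direction to $W$ costs two evaluations.

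Choose symmetric matrices $H_1,\dots,H_P$ of norm at most $K$ such that

$$\sum_id_iH_i=\sum_id_iD^2g_i(z^0)\qquad\text{for all }d\in W.$$

Such matrices exist, since the true Hessians qualify. Choose $H_0$ so that $H(p)=D_zf(z,p)$.

Each set $B\subset\mathcal I$ is a guess at $B^*$. Its *candidate* $z_B=z+s$ is obtained from (5) with

$$\mathcal T_B=\Bigl\{\lambda\ \Bigm|\ \lambda_i\ge0\ (i\notin B),\ \ \|\lambda-p\|_1\le\tfrac1{2K},\ \ \min_{x\in W}\|\lambda-p-x\|_1\le r^{1/4}\Bigr\}.$$

This set contains $p$, and $s^TH(\lambda)s\ge\frac12\|s\|^2$ on it. For $\lambda\in\mathcal T_B$, write $\lambda-p=x+v$, where $x\in W$ and $\|v\|_1\le r^{1/4}$. Then $H(\lambda)-D_zf(z^*,\lambda)$ equals

$$\bigl[D_zf(z,p)-D_zf(z^*,p)\bigr]+\sum_ix_i\bigl[D^2g_i(z^0)-D^2g_i(z^*)\bigr]+\sum_iv_i\bigl[H_i-D^2g_i(z^*)\bigr].$$

Hence Lemma 3 applies with $\delta=6Kr^{1/4}$.

Put $\eta=Q^{-2}$ and $\hat Z_B=\mathcal N(Dg(z)^T,B,Q^3\rho)$. We call $B$ *deficient* if there is a unit vector $u_B\in Y$ with

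$$\|\Pi_Wu_B\|\le\eta,\qquad\|\Pi_{\hat Z_B}u_B\|\le\eta. \tag{16}$$

A deficient guess needs another Hessian before its candidate can be trusted.

The epoch begins by calling **update**$(z^0,r)$ and setting $z=z^0$, $\rho=r$, and $W=\{0\}$. Each $B\subset\mathcal I$ receives the weight $P^{-|\mathcal I\setminus B|}$. The following *round* is then repeated until $\rho=r^{9/8}$. The constant $C_3$ is fixed in Lemma 8, and $C_4=16K^2(C_3+3)$.

1. Determine the deficient guesses and their vectors $u_B$. Compute $z_B$ for all other guesses.
2. Choose a unit vector $d\in Y$ such that the deficient guesses with $|d^Tu_B|\ge1/Q$ carry at least half the weight of all deficient guesses. Halve their weights, and add $d$ to $W$.
3. Let $\bar z$ be the center of a smallest closed ball whose candidates carry more than half the weight of the nondeficient guesses. Set
$$\rho^+=\max\bigl\{r^{9/8},\ \min\{\rho/2,\ \hat r(\bar z)/C_4\}\bigr\}.$$
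Take safe steps from $z$ or from $\bar z$ to obtain a point $z^+$ with bound $\rho^+$.
4. Halve the weight of each nondeficient guess for which $\|z_B-z^+\|>(C_3+1)\rho^+$.
5. Call **update**$(z^+,\rho^+)$, and set $z\leftarrow z^+$ and $\rho\leftarrow\rho^+$.

If no guess is deficient, step 2 is skipped. If all are deficient, the term involving $\bar z$ is omitted.

The vector in step 2 exists by averaging. Indeed, for a uniformly random unit vector $d\in Y$, each event $|d^Tu_B|<1/Q$ has probability at most $\sqrt P/Q\le\frac12$. All candidates are computed from the same data, so a round costs $O(1)$ evaluations.

The next two lemmas show that the correct guess $B^*$ seldom loses weight.

**Lemma 7** *The weight of $B^*$ is halved in step 2 at most $5w$ times in an epoch.*

*Proof.* Let $U$ be the orthogonal complement of $\Pi_YZ^*$ in $Y$. By Lemma 4, $\|\Pi_Y\zeta\|\ge\frac12\|\zeta\|$ on $Z^*$, and so $\dim U\le w$.

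Consider a round in which such a halving occurs, and put $u=u_{B^*}$. For a unit vector $\zeta\in Z^*$, inequality (10) gives $\|Dg(z)^T\zeta\|\le Q\rho$. By (9), $\operatorname{dist}(\zeta,\hat Z_{B^*})\le\eta$. Hence (16) gives

$$|u^T\Pi_Y\zeta|=|u^T\zeta|\le2\eta.$$

It follows that $u'=\Pi_Uu$ satisfies $\|u-u'\|\le4\eta$.

Now consider the quadratic form $\eta^2\|x\|^2+\|\Pi_Wx\|^2$ on $U$. It never decreases during the epoch. Before $d$ is added, its value at $u'$ is at most $26\eta^2$. Afterwards the value is at least $(1/Q-4\eta)^2\ge1/(4Q^2)$. The determinant of the form therefore grows by a factor of at least $Q^2/104\ge Q$.

This determinant lies between $\eta^{2\dim U}$ and $2^{\dim U}$. The ratio of these two numbers is at most $Q^{5w}$, which proves the lemma. ∎

Call a round *quiet* if no recentering occurs in step 5 and $A_{B^*}$ has no singular value in $(\rho^+,Q^6\rho]$.

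**Lemma 8** *There is a constant $C_3$, independent of $C_2$ and $C_4$, such that $\|z_{B^*}-z^*\|\le C_3\rho^+$ in every quiet round in which $B^*$ is not deficient.*

*Proof.* Let $W$ and $p$ have their values from step 1, and let $p^+$ be the estimate chosen in step 5. We modify $p^+$ to obtain a good multiplier in $\mathcal T_{B^*}$.

Since the round is quiet, $\|p^+-p\|\le2Q^{-4}$ and

$$Z':=\mathcal N(A,B^*,\rho^+)=\mathcal N(A,B^*,Q^6\rho).$$

A unit vector $\zeta\in\hat Z_{B^*}$ satisfies $\|A\zeta\|\le2Q^3\rho$, by (10). By (9), it lies within $2Q^{-3}\le\eta/2$ of $Z'$. Because $B^*$ is not deficient, we deduce that

$$\max\{\|\Pi_Wu\|,\ \|\Pi_{Z'}u\|\}\ge\tfrac\eta2\|u\|\qquad\text{for all }u\in Y.$$

This is a lower bound for the adjoint of the map $(x,\zeta)\mapsto x+\Pi_Y\zeta$ from $W\times Z'$ to $Y$. That map therefore has a right inverse of norm at most $2/\eta$. So we can write

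$$\Pi_Y(p^+-p)=x+\Pi_Y\zeta,\qquad x\in W,\quad\zeta\in Z',\quad\|\zeta\|\le4Q^{-2}.$$

Put $\lambda=p^+-\zeta$. Outside $B^*$ we have $\lambda_i=p_i^+\ge0$. Next,

$$\|\lambda-p\|_1\le6\sqrt P\,Q^{-2}\le\frac1{2K}.$$

Finally,

$$\lambda-p-x=(I-\Pi_Y)(p^+-p-\zeta).$$

By Lemma 4(b) and (c), this vector has Euclidean norm $O(r^{1/2})$, so its 1-norm is at most $Qr^{1/2}\le r^{1/4}$. Thus $\lambda\in\mathcal T_{B^*}$.

By Lemma 2,

$$\|f(z^*,\lambda)\|\le\|f(z^*,p^+)\|+\|A\zeta\|=O(\rho^+).$$

For $\nu\in\mathcal T_{B^*}$, separating the indices in $B^*$ from the others gives

$$(\lambda-\nu)^Ty^*\le4r^3+(p^+)^Ty^*=O\bigl((\rho^+)^2\bigr).$$

Also, $\delta\rho^2\le6Kr^{9/4}\le6K(\rho^+)^2$. The result follows from Lemma 3. ∎

**Lemma 9** *An epoch with $R$ recenterings uses $O(1+R+w\log P)$ evaluations.*

*Proof.* We first show that every round except the last multiplies the total weight by at most $3/4$.

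Put $t=\frac12\|\bar z-z^*\|$. Suppose that the candidates at distance less than $t$ from $z^*$ carried more than half the nondeficient weight. Then the ball in step 3 would have radius less than $t$, and it would contain one of those candidates. This would give $\|\bar z-z^*\|<2t$, a contradiction. Hence at least half the nondeficient weight belongs to candidates with

$$\|z_B-z^*\|\ge t\ge\frac{\hat r(\bar z)}{16K^2}\ge(C_3+3)\rho^+ .$$

Their weights are halved in step 4. Together with step 2, this proves the claim.

Next we follow the weight of $B^*$, which is initially at least $P^{-w}$. Lemma 7 allows at most $5w$ halvings in step 2. By Lemma 8, a halving in step 4 can occur only in a round that is not quiet.

Each interval $(\rho^+,Q^6\rho]$ lies in $(r^3,r^{1/4}]$, which contains at most $w$ singular values of $A_{B^*}$. Every round but the last at least halves $\rho$. So a given singular value lies in $O(\log Q)$ of these intervals, and at most $R+O(w\log P)$ rounds are not quiet.

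The total initial weight is at most $(1+1/P)^P<3$. If the epoch has $n+1$ rounds, it follows that

$$P^{-w}\,2^{-5w-R-O(w\log P)}\le3\,(3/4)^n.$$

Taking logarithms completes the proof. ∎

### 5.4 Proof of Theorem 1(iii)

*Proof.* Use $O(\log P)$ safe steps to reach the bound $Q^{-32}$. Then repeat the following *stage*, stopping as soon as some point has bound at most $\epsilon$.

1. From the current point $z^0$, with bound $r$, apply Newton's method to (13). Continue until the first index $j\ge1$ for which the step is undefined or (14) fails.
2. Starting from $z^{j-1}$, which has bound $\min\{r,r^{2^{j-2}}\}$, perform 45 epochs.

Since $(9/8)^{45}>192$, the next stage starts with a bound $r'\le r^{48\cdot2^j}$. Lemma 5 gives

$$\Psi\bigl((r')^{1/16}\bigr)\le\Psi\bigl(r^{3\cdot2^j}\bigr)<\Psi\bigl(r^{1/16}\bigr).$$

There are therefore at most $2P+1$ stages.

A Newton phase that ends at index $j$ uses $j+O(1)$ evaluations. It multiplies $\log(1/r)$ by at least $2^{j-2}$. In the last Newton phase we have $2^{j-2}\log(1/r)<L$, since the run did not stop earlier. Hence all the Newton phases together use at most $\log L+O(P)$ evaluations.

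There are $O(P)$ epochs. Because $(9/8)^{22}>12$, the intervals $(r^3,r^{1/4}]$ belonging to epochs at least 22 apart are disjoint. The numbers $w$ therefore sum to at most $44P$. By Lemmas 6 and 9, the epochs use $O(P\log P)$ evaluations in all. ∎

The 45 epochs can be replaced by five of the cycles from Subsection 4.2, since $(P+1)^5>192$. This gives the simpler method mentioned in Section 1, which uses $\log L+O(P^2)$ evaluations.

## 6 The Lower Bound

The hard problem contains a chain of hidden variables, each much smaller than the one before. Consecutive variables are linked by a quadratic term in the constraints. The gradient of a link vanishes until the method has reached that part of the chain.

The Hessian of a link does not vanish, so it must be hidden in another way. We distribute the link among the constraints with coefficients that cancel under every multiplier tried so far, but not under the true multiplier. The next lemma supplies these coefficients.

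**Lemma 10** *Let $0\le m<P/2$. There is a number $\sigma\in(0,\frac12]$, with $\log(1/\sigma)\le C\log(2+m/\log P)$, that has the following property. Suppose that $\lambda^1,\dots,\lambda^m\in\mathbb R^P$ are presented one at a time. After seeing $\lambda^k$, one can choose $u^k\in[-1,1]^P$ orthogonal to $\lambda^1,\dots,\lambda^k$, in such a way that at the end some vector $\lambda^*$ satisfies*

$$\lambda^*\ge\frac e{2P},\qquad e^T\lambda^*=1,\qquad(u^k)^T\lambda^*=\sigma\quad(1\le k\le m).$$

*Proof.* For $m=0$, take $\sigma=\frac12$ and $\lambda^*=e/P$.

Suppose next that $m>P^{1/3}/2$. Take $\sigma=P^{-2}$, which has the required size in this range. Let $u^k$ be a unit vector orthogonal to the $2k<P$ vectors $e,\lambda^1,\dots,\lambda^k,u^1,\dots,u^{k-1}$. Then $\lambda^*=e/P+\sigma\sum_ku^k$ has the stated properties.

In the remaining case, take $\sigma=\min\{\frac12,\ln P/(6m)\}$ and $S_1=\{1,\dots,P\}$. Let $u^k$ be a vertex of the polytope

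$$\{u\in\mathbb R^{S_k}\mid-1\le u_i\le2\sigma\ (i\in S_k),\ \ u\perp e,\lambda^1,\dots,\lambda^k\},$$

which is nonempty because it contains zero. Put $S_{k+1}=\{i\in S_k\mid u_i^k=2\sigma\}$.

At most $k+1$ of the coordinates in $S_k$ lie strictly between their bounds. Since the coordinates sum to zero,

$$|S_k|-|S_{k+1}|-(k+1)\le2\sigma\,(|S_{k+1}|+k+1).$$

That is, $|S_{k+1}|\ge|S_k|/(1+2\sigma)-(k+1)$. Hence

$$|S_{m+1}|\ge P(1+2\sigma)^{-m}-2m^2\ge P^{2/3}-\tfrac12P^{2/3}>0.$$

Let $\lambda^*$ be the average of $e/P$ and a coordinate vector whose index lies in $S_{m+1}$. ∎

*Proof.* (Theorem 2) We first fix some numbers that do not depend on the method. Put $\delta=\sigma/8$ and $\psi(t)=1-\cos t$. Define $\xi_1=\frac12$ and

$$\xi_{j+1}=\delta\xi_j\quad(1\le j\le m),\qquad\xi_{j+1}=\psi(\xi_j)/6\quad(m<j\le n).$$

Define $s_{m+1}=0$ and $s_j=6\delta+\delta^2s_{j+1}$ for $j=m,\dots,1$. Then $0\le s_j\le8\delta=\sigma$.

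Given orthonormal vectors $v^1,\dots,v^{n+1}\in\mathbb R^N$, write $x_j=(v^j)^Tz$, and define the links by

$$E_j(z)=x_j(\delta x_j-x_{j+1}).$$

The problem is

$$\begin{aligned}
\Phi(z)&=2z-(6+\delta s_1)\xi_1v^1-\sum_{j=m+1}^n\psi(x_j)v^{j+1},\\
g_i(z)&=2\|z\|^2-2\sum_{j=1}^{n+1}\xi_j^2+\sum_{j=1}^m\frac{s_j}\sigma\,u_i^j\,E_j(z).
\end{aligned} \tag{17}$$

*Choice of the vectors.* We may suppose that the method makes exactly $n$ evaluations. When it requests the $k$th evaluation, at $(z^k,\lambda^k)$, choose a unit vector $v^k$ orthogonal to $z^1,\dots,z^k$ and $v^1,\dots,v^{k-1}$. If $k\le m$, choose $u^k$ by Lemma 10. Treat the output $\hat z$ as $z^{n+1}$ when choosing $v^{n+1}$. These choices are possible because $N=2n+2$.

At $z^k$ we have $x_j=0$ for all $j\ge k$, whatever the later choices may be. Thus $E_j$, $DE_j$, $\psi(x_j)$, and $\psi'(x_j)$ vanish there for $j\ge k$. The Hessian of $E_j$ enters $D_zf(z^k,\lambda^k)$ with the factor $(u^j)^T\lambda^k$, which is also zero for $j\ge k$. So the $k$th answer depends only on vectors already chosen, and it agrees with the final problem (17).

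*The assumptions.* The matrix $D\Phi(z)-2I$ has norm at most 1 and is 1-Lipschitz in $z$. The constant matrix $D^2g_i-4I$ is tridiagonal in the vectors $v^j$ and has norm at most $2+2\delta\le3$. Also, $Dg_i(0)=0$. Hence Assumptions 1 and 2 hold.

Put $z^*=\sum_j\xi_jv^j$, and take $\lambda^*$ from Lemma 10. Then $\|z^*\|\le1$, $g(z^*)=0$, and

$$DE_j(z^*)^T=\xi_j(\delta v^j-v^{j+1}).$$

The component of $f(z^*,\lambda^*)$ along $v^1$ vanishes by the definition of $\Phi$. Its component along $v^{j+1}$ is

$$\xi_j(6\delta+\delta^2s_{j+1}-s_j)=0\quad(j\le m),\qquad6\xi_{j+1}-\psi(\xi_j)=0\quad(j>m).$$

It has no other components, so Assumption 3 holds.

The origin is a Slater point. The gradients of $E_1,\dots,E_m$ at $z^*$ are linearly independent and orthogonal to $z^*\ne0$. Hence the Jacobian of $(\|z\|^2,E_1,\dots,E_m)$ has full row rank near $z^*$. Since $Dg$ is a constant matrix times this Jacobian, every subset of the constraint gradients has constant rank near $z^*$. When $n=m$, the map $\Phi$ is the gradient of a strongly convex quadratic.

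*The error.* Since $v^{n+1}\perp\hat z$, we have $\|\hat z-z^*\|\ge\xi_{n+1}$. Now $\xi_{m+1}=\delta^m/2$, and $\xi_{j+1}\ge\xi_j^2/16$ for $j>m$. Therefore

$$\xi_{n+1}\ge(\delta^m/32)^{2^{n-m}},$$

which gives (3).

To prove (4), we may assume that $L>10$. Take $m=\lfloor c\min\{P,\varphi\}\rfloor$, with $c<\frac12$ small. Since $m\le c\varphi\le L$, the second factor on the right of (3) is at most $5+CcL<L$. Thus $m$ evaluations do not suffice, and we can apply (3) with $n=M(P,\epsilon)$. This yields

$$M(P,\epsilon)\ge\log L+m-\log\bigl(5+Cm\log(2+m)\bigr)\ge\log L+\tfrac12m-C,$$

and (4) follows. ∎

Line searches do not escape this bound. Suppose that, in each iteration, a method first receives $\Phi$, $D\Phi$, $g$, and $Dg$ on an entire subspace of dimension at most $d$ of its choice, and only then chooses its multiplier. The proof is unchanged if we take $v^k$ orthogonal to the first $k$ subspaces and let $N=(d+1)(n+1)$. With $d=3$, this covers both line searches of the algorithm in [17]. The bound (3) therefore applies to the iteration count of that algorithm, on problems that satisfy all of its assumptions.
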